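\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathsf{B}}
\newcommand{\php}{\mathsf{PHP}}
\newcommand{\fa}{\mathsf{false}}
\newcommand{\tr}{\mathsf{true}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fl}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Threshold for the Number of Projected Variables\\ in OBDD Refutations of Pigeonhole Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tveretina, Sinz and Zantema proved that OBDD refutations of the pigeonhole formula are exponential when no variable may be projected. Ch\'en and Zhang gave polynomial refutations when all $n(n+1)$ variables may be projected. We ask how many distinct variables have to be projected, in dag-like refutations that may project a variable repeatedly. We show that the critical exponent is $3/2$. With at most $k$ projected variables, where $n\le k\le n^{3/2}/7$, some intermediate OBDD has size $2^{\Omega(n^2/k)}$, even if reordering is allowed. For every fixed $\varepsilon>0$ there are refutations of polynomial size, in one variable order, that project only $O(n^{3/2+\varepsilon})$ variables.
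\end{abstract}

\section{Introduction}

The pigeonhole formula $\php_n$ is an unsatisfiable CNF in $n(n+1)$ variables which says that $n+1$ pigeons sit in $n$ holes without sharing. Haken \cite{H1985} showed that it is exponentially hard for resolution, and it has become a standard test of what an inference rule adds to a proof system.

Atserias, Kolaitis and Vardi \cite{AKV2004} studied proofs whose lines are {\it Ordered Binary Decision Diagrams} (OBDDs) \cite{B1986,W2000}. The {\it join} rule forms the conjunction of two lines, {\it projection} quantifies a variable existentially, and {\it weakening} passes to an arbitrary consequence. Weakening is not a rule of the systems considered here.

Groote and Zantema \cite{GZ2003} proved an exponential lower bound for one way of joining the clauses of $\php_n$. Tveretina, Sinz and Zantema \cite{TSZ2009} proved the bound $\Omega(1.025^n)$ for all refutations by joins, and later raised it to $\Omega(1.14^n)$ \cite{TSZ2010}. Itsykson, Knop, Romashchenko and Sokolov \cite{IKRS2017} showed that the size stays exponential if the variable order may change during the proof. With projection the formula becomes easy. Ch\'en and Zhang \cite{CZ2009} constructed refutations of polynomial size, and Mengel \cite{M2023} obtained such refutations by bucket elimination, which projects the variables one after another.

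The conclusion drawn in \cite{TSZ2009} is that projection accounts for the gap between polynomial and exponential size. This suggests a quantitative question: {\it how many of the variables of $\php_n$ have to be projected to close the gap?} The number of distinct projected variables was used as a parameter by Buss, Itsykson, Knop, Riazanov and Sokolov \cite{BIKRS2021}, whose work is the closest to ours. They showed that certain Tseitin formulas stay exponentially hard when a small constant fraction of the variables may be projected, even if the lines are nondeterministic read-once branching programs. For $\php_n$ we know of no earlier lower bound in terms of this parameter, and of no earlier polynomial refutation that projects $o(n^2)$ variables.

One might expect that $\php_n$ also requires a constant fraction. We prove that it does not, and that the threshold is at $n^{3/2}$.
\begin{itemize}
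\item If at most $k$ variables are projected and $n\le k\le n^{3/2}/7$, then some OBDD in the refutation has size at least $2^{\lfloor n^2/(56k)\rfloor}$ (Theorem~\ref{lower}). This holds for every choice of these variables, and with reordering. At the upper end of the range the bound is still $2^{\lfloor\sqrt n/8\rfloor}$.
\item For every fixed $\varepsilon>0$ there is a refutation of polynomial size, in a single order, that projects $O(n^{3/2+\varepsilon})$ variables (Theorem~\ref{upper}). The degree of the polynomial depends on $\varepsilon$.
\end{itemize}
As in \cite{AKV2004,BIKRS2021}, a line may be used many times and a variable may be projected many times. The upper bound makes use of both, so it is not a statement about bucket elimination.

The difficulty in the lower bound is that projection does not commute with fixing variables. We find a restriction under which projection can do only limited harm, and such a restriction exists as long as $(k/n)^2$ is well below $n$. For the upper bound we show that the variables of three pigeons, projected again and again, simulate a monotone form of weakening. We then connect the other pigeons to the holes by a graph of degree slightly above $\sqrt n$ whose expansion can be exploited by small OBDDs.

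Section~\ref{prel} fixes the notation, Section~\ref{main} contains the proofs of both bounds, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prel}

We write $[n]=\{1,\dots,n\}$, and $f\models g$ if the Boolean function $f$ implies $g$. A condition in square brackets denotes the Boolean function that is true when the condition holds.

\subsection{Ordered Binary Decision Diagrams}

All OBDDs are reduced, and we identify an OBDD with its function when the order is clear. Its size is the number of its nodes, terminals included.

\begin{definition}[$Q$-refutation]
Let $\varphi$ be a CNF and $Q$ a set of variables. A $Q$-derivation from $\varphi$ is a sequence of OBDDs, called lines, each obtained by one of the following rules.
\begin{itemize}
\item (Axiom) It represents a clause of $\varphi$.
\item (Join) It represents $\B'\wedge\B''$ for earlier lines $\B',\B''$, and all three have the same order.
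\item (Projection) It represents $\exists x\,\B'$ for some $x\in Q$ and an earlier line $\B'$ with the same order.
\item (Reordering) It represents the same function as an earlier line, in another order.
\end{itemize}
It is a $Q$-refutation if the last line is $\fa$. Its size is the sum of the sizes of its lines.
\end{definition}

A {\it cut} of a variable order splits the variables into an initial segment, the {\it left} variables, and the remaining {\it right} variables. The {\it width} of a function is the maximum, over all cuts, of the number of distinct subfunctions obtained by fixing the left variables. We use the following standard facts, see \cite{W2000}.

\begin{lemma}\label{width}
Fix an order on $v$ variables.
\begin{enumerate}
\item The OBDD of a function of width $W$ has size between $W$ and $vW+2$.
\item Fixing variables does not increase the width. The width of a Boolean combination of functions is at most the product of their widths. Projecting any set of variables from a function of width $W$ gives width at most $2^W$.
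\item A conjunction of $w$ two-literal clauses on $2w$ distinct variables has width at least $2^w$ if, at some cut, every clause has one left and one right variable.
\end{enumerate}
\end{lemma}

In any order, a clause has width at most $2$, and a function that compares a sum of distinct variables with a constant has width at most $v+1$.

\subsection{The pigeonhole formula}

The variables $P_{ij}$ form a matrix with rows $i\in[n+1]$ and columns $j\in[n]$. For sets $I$ of rows and $J$ of columns, $I\times J$ also denotes the corresponding set of variables. Put
\[ C_i^J=\bigvee_{j\in J}P_{ij},\qquad C_i=C_i^{[n]},\qquad C_i^{-j}=C_i^{[n]\setminus\{j\}}. \]
The formula $\php_n$ consists of the {\it positive} clauses $C_i$ and the {\it negative} clauses $\lnot P_{ij}\vee\lnot P_{i'j}$, $i\ne i'$. All derivations below are from $\php_n$.

\section{The main result}\label{main}

We prove the lower bound first. The other three subsections are devoted to the upper bound.

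\subsection{The lower bound}

As in \cite{TSZ2009}, we look for a cut that splits many rows or many columns. As in \cite{IKRS2017}, we deal with reordering by examining the two premises of a single join.

Let $\K$ be a set of negative clauses. A {\it $\K$-placement} of a set of rows $E$ in a set of columns $J$ is a map $f:E\to J$ such that $\K$ is satisfied when the variables $P_{i,f(i)}$ are $1$ and all others are $0$. Given a cut, a {\it fork} is a pair of variables in one row, one left and one right; the name is from \cite{AKOR2012}. Forks are {\it independent} if they lie in distinct rows and all their variables lie in distinct columns. A column is {\it crossed} by $\K$ if some clause of $\K$ in this column has one left and one right variable.

\begin{lemma}\label{greedy}
Let $w\ge1$ and $|J|=12w$, let $\K$ be a set of negative clauses on $E\times J$, and fix an order on $E\times J$. If $E$ has no $\K$-placement in $J$, then at some cut there are $2w$ independent forks or $2w$ crossed columns.
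\end{lemma}

\begin{proof}
Suppose there is no such cut. For each $i\in E$ consider the first cut at which row $i$ has exactly $4w$ left variables. We place the rows in the order of these cuts.

To place row $i$, take a maximal family of independent forks at its cut. Let $R$ be the set of rows and $J'$ the set of columns of this family, so $|R|<2w$ and $|J'|<4w$. Row $i$ has $8w$ right variables. Hence it has a right variable $P_{ij}$ such that $j$ is not in $J'$, is not crossed, and has not been given to a row of $R$. Put $f(i)=j$.

Suppose that an earlier row $i'$ has $f(i')=j$. Then $i'\notin R$. Row $i'$ has at least $4w$ left variables, so it has one outside the columns $J'$. By maximality of the family, $P_{i'j}$ is left as well. As $j$ is not crossed, the clause $\lnot P_{ij}\vee\lnot P_{i'j}$ is not in $\K$. So $f$ is a $\K$-placement, a contradiction.
\end{proof}

The next lemma describes the restriction that we apply to a refutation.

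\begin{lemma}\label{restrict}
Let $I$ be a set of rows and $J$ a set of columns, and let $\mu$ map the rows outside $I$ injectively to columns outside $J$. Assume that
\begin{enumerate}
\item[(i)] no variable of $I\times J$ is in $Q$;
\item[(ii)] if $i\in I$, $i'\notin I$ and $j=\mu(i')$, then $P_{ij}$ and $P_{i'j}$ are not both in $Q$.
\end{enumerate}
Let $\sigma$ assign $1$ to the variables $P_{i',\mu(i')}$ and $0$ to all other variables outside $I\times J$. Then one can attach to each line $\B$ of a $Q$-derivation a set $\K$ of negative clauses on $I\times J$ and a monotone function $g:\{0,1\}^I\to\{0,1\}$ such that
\[ \B|_\sigma=\bigwedge\K\ \wedge\ g\bigl((C_i^J)_{i\in I}\bigr) \]
and the following holds. For an axiom, $g$ is the constant $1$ or one of its arguments. A join takes the union of the sets $\K$ and the conjunction of the functions $g$. Projection and reordering keep $\K$ and do not decrease $g$.
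\end{lemma}

\begin{proof}
Let $V$ consist of the variables of $Q$ in the rows of $I$, and put $W=Q\setminus V$. Call a total assignment $\alpha$ {\it normal} if it agrees with $\sigma$ outside $Q\cup(I\times J)$. Let $\alpha^*$ be obtained from a normal $\alpha$ by resetting $W$ to its values under $\sigma$. Then $\alpha^*$ agrees with $\alpha$ on the rows of $I$, and with $\sigma$ on all other rows.

We claim that if a normal $\alpha$ satisfies a line, then so does $\alpha^*$. This is clear for an axiom whose rows are all inside $I$ or all outside $I$. The remaining axioms are $\lnot P_{ij}\vee\lnot P_{i'j}$ with $i\in I$ and $i'\notin I$. If $j\ne\mu(i')$, then $\alpha^*(P_{i'j})=0$. If $j=\mu(i')$ and $P_{ij}\notin Q$, then $\alpha^*(P_{ij})=0$. Otherwise $P_{i'j}\notin Q$ by (ii), and neither variable has changed. Join and reordering preserve the claim. Finally, let $\alpha$ satisfy $\exists x\,\B'$ with $x\in Q$. Some $\alpha_1$ that differs from $\alpha$ at most in $x$ satisfies $\B'$, and $\alpha_1$ is normal. So $\alpha_1^*$ satisfies $\B'$, and it differs from $\alpha^*$ at most in $x$. This proves the claim.

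Let $\sigma_0$ be $\sigma$ with $V$ left unassigned. By the claim, $(\exists x\,\B)|_{\sigma_0}=\B|_{\sigma_0}$ for every line $\B$ and every $x\in W$. We show by induction that
\[ \B|_{\sigma_0}=\bigwedge\K\ \wedge\ \tilde g\bigl((C_i^J)_{i\in I},V\bigr), \]
where $\tilde g$ is monotone in its first group of arguments. A negative clause on $I\times J$ goes into $\K$, with $\tilde g=1$. For $i\in I$, the clause $C_i$ becomes the disjunction of $C_i^J$ and some variables of $V$. Every other axiom becomes a function of $V$ that is true at $V=0$. For a join we take the union and the conjunction. Projecting $x\in V$ replaces $\tilde g$ by $\exists x\,\tilde g$, because $x\notin I\times J$ by (i). Projecting $x\in W$ and reordering change nothing. To finish, let $g$ be $\tilde g$ with $V$ set to $0$.
\end{proof}

\begin{theorem}\label{lower}
Let $n\le k\le n^{3/2}/7$ and $|Q|\le k$. Then every $Q$-refutation of $\php_n$ contains an OBDD of size at least $2^{\lfloor n^2/(56k)\rfloor}$.
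\end{theorem}

\begin{proof}
Put $\theta=k/n$ and $w=\lfloor n/(56\theta)\rfloor$. We may assume $w\ge1$.

{\it The restriction.} Let $H$ be the set of columns with more than $n/4$ variables in $Q$, so $|H|\le4\theta$. Put $m=14w+|H|+1$. Since $1\le\theta\le\sqrt n/7$,
\[ (\theta+1)m\le2\theta\Bigl(\frac n{4\theta}+5\theta\Bigr)\le\frac n2+\frac{10n}{49}<\frac{3n}4. \]
Let $I$ consist of $m$ rows with the fewest variables in $Q$. Together they have at most $\theta m$ such variables. Let $J_1$ be the set of columns outside $H$ that contain one of these variables. Then $|J_1|+m<3n/4$, so we can choose a set $J$ of $14w$ columns outside $H\cup J_1$.

For each $j\in J_1$ there are more than $3n/4-m>|J_1|$ rows $i'\notin I$ with $P_{i'j}\notin Q$. Choose distinct such rows for the columns of $J_1$ and put $\mu(i')=j$. There are $n+1-m$ rows outside $I$ and equally many columns outside $J\cup H$, so $\mu$ extends to a bijection between them. Conditions (i) and (ii) hold, and Lemma~\ref{restrict} attaches a pair $(\K,g)$ to every line. We view $g$ as a function on the subsets of $I$.

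{\it A critical join.} Call a line {\it loose} if there is a set $E\subseteq I$ with $g(E)=1$ that has a $\K$-placement in every set of $12w$ columns of $J$. Axioms are loose, with $|E|\le1$. Projection and reordering preserve looseness. A loose line is satisfiable, so the last line is not loose. Hence the first line that is not loose is the join of two loose lines $\B',\B''$ with the same order.

Let $(\K',g')$ and $(\K'',g'')$ be their pairs, and let $E',E''$ be inclusion-minimal sets that witness their looseness. Placements restrict to subsets, so $g'$ vanishes on the proper subsets of $E'$, and likewise for $g''$ and $E''$. The set $E=E'\cup E''$ satisfies $g'\wedge g''$. Therefore it has no $(\K'\cup\K'')$-placement in some set of $12w$ columns of $J$. Apply Lemma~\ref{greedy} to this submatrix and to the clauses on it. Up to exchanging $\B'$ and $\B''$, one of the following holds at some cut.
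\begin{itemize}
\item There are $w$ independent forks in rows of $E'$. Take a $\K'$-placement of the other rows of $E'$ in the $12w$ columns of $J$ that the forks do not use. Leave the variables of the forks free, and fix the rest of $I\times J$ according to the placement. Then $\K'$ is satisfied, and $g'$ is true exactly when every fork contains a $1$.
\item There are $w$ columns crossed by $\K'$. Choose a crossing clause in each of them, and a $\K'$-placement of $E'$ in other columns of $J$. Leave the variables of the chosen clauses free, and fix the rest of $I\times J$ according to the placement. Then $g'$ is true, and $\K'$ reduces to the chosen clauses.
\end{itemize}
In both cases $\B'$ has a restriction of the form in Lemma~\ref{width}(3). So its size is at least $2^w$.
\end{proof}

\subsection{The set of projected variables}

Fix $\varepsilon>0$. Choose an integer $b\ge2$ such that $\delta=\log_2(6(b+1)^3)/b$ is at most $\min(\varepsilon,1/4)$. From now on $n$ is sufficiently large, and all constants and degrees of polynomials may depend on $b$. Put
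\[ \beta=2^b,\quad r=\lceil\log_\beta n\rceil,\quad \ell=br,\quad h_0=\lfloor\ell/2\rfloor,\quad \Delta=\bigl(6(b+1)^3\bigr)^r\,2^{\lceil\ell/2\rceil}. \]
Since $n\le2^\ell<\beta n$, we have $\Delta=O(n^{1/2+\delta})$. We will use the estimate $\binom{\ell+r}{r}\le(3(b+1))^r$.

All OBDDs read the matrix column by column, and each column from top to bottom. The last three rows are {\it auxiliary} and are called $p,p',p''$. The rows $1,\dots,n-2$ are {\it ordinary}. The first $n_0=n-2-\Delta$ ordinary rows are {\it light}, and the other $\Delta$ are {\it heavy}. The last $2\Delta+3$ columns are also called {\it heavy}, and $\Lambda$ is the set of the other columns.

We identify the light rows with the first $n_0$ words of $\{0,1\}^\ell$, and the columns with the first $n$ words of $[\beta]^r$, in lexicographic order. Between them we define a sparse graph in which any $\Delta$ columns together are adjacent to all but $\Delta$ light rows. Graphs with such parameters are well known, see Wigderson and Zuckerman \cite{WZ1999}. We need a particular recursive one, because small OBDDs have to keep count of the rows that are missed.

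\begin{lemma}\label{small}
There are sets $G_\gamma(s)\subseteq[\beta]$, for $0\le\gamma\le b$ and binary words $s$, with $|G_\gamma(s)|\le(|s|+b)2^{b-\gamma}$ and the following property. For every $t\ge0$ and every $M\subseteq[\beta]$ of size $2^\gamma$, fewer than $2^\gamma$ words $s$ of length $t$ have $G_\gamma(s)\cap M=\emptyset$.
\end{lemma}

\begin{proof}
Fix $\gamma$ and $t$, and put $m=2^\gamma$. For each word of length $t$ draw $(t+b)\beta/m$ elements of $[\beta]$ uniformly and independently. The probability that $m$ given words all miss a given $M$ is at most $e^{-(t+b)m}$. There are at most $2^{(t+b)m}$ choices of the words and of $M$, so some outcome has the required property.
\end{proof}

A light row $i$ is {\it adjacent} to the column $d_1\dots d_r$ if there are binary words $s_1,\dots,s_r$, possibly empty, and numbers $\gamma_1,\dots,\gamma_r\in\{0,\dots,b\}$ such that
\[ s_1\dots s_r\text{ is a prefix of }i,\qquad \gamma_1+\dots+\gamma_r=h_0,\qquad d_\nu\in G_{\gamma_\nu}(s_\nu)\text{ for all }\nu. \]
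Let $Q$ consist of all variables in auxiliary rows, heavy rows and heavy columns, and of the variables $P_{ij}$ with $i$ adjacent to $j$.

\begin{lemma}\label{sizeQ}
$|Q|=O(n^{3/2+\varepsilon})$.
\end{lemma}

\begin{proof}
Fix a light row. There are $\binom{\ell+r}r$ choices of $s_1,\dots,s_r$ and at most $(b+1)^r$ choices of the $\gamma_\nu$. Each choice gives at most $2^{\ell-h_0}\prod_\nu(|s_\nu|+b)\le2^{\ell-h_0}(2b)^r$ columns, by the inequality of arithmetic and geometric means. So the row is adjacent to at most $\Delta$ columns, and $|Q|=O(n\Delta)$.
\end{proof}

Let $O_j$ be the disjunction of the $P_{vj}$ over all heavy rows $v$. We measure how the columns with $O_j=1$ are spread by a {\it rank}, a variant of the Horton--Strahler number of a tree. For $y\in[\beta]^r$ put $\rho(y)=0$ if $y$ is a column and $O_y=1$, and $\rho(y)=-\infty$ otherwise. For shorter words put
\[ \rho(y)=\max\Bigl\{\gamma+\min_{d\in M}\rho(yd)\ :\ 0\le\gamma\le b,\ M\subseteq[\beta],\ |M|=2^\gamma\Bigr\}. \]
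Ranks depend only on the heavy rows, they lie in $\{-\infty,0,\dots,\ell\}$, and $\rho(y)\ge\rho(yd)$. For $|y|<r$ and an integer $h\ge0$ we have
\begin{equation}\label{split}
[\rho(y)\ge h]\ =\ \bigvee_{\gamma\le\min(b,h)}\ \bigvee_{|M|=2^\gamma}\ \bigwedge_{d\in M}[\rho(yd)\ge h-\gamma],
\end{equation}
since a set $M$ with $\gamma>h$ can be shrunk to size $2^h$. A {\it front} is a conjunction of conditions $[\rho(y)\ge h_y]$ over a set of words $y$ none of which is a prefix of another. The empty word is denoted by $\diamond$.

\begin{lemma}\label{rank}
\begin{enumerate}
\item If $O_j=1$ for at least $\Delta$ columns $j$, then $\rho(\diamond)\ge h_0$.
\item The width of every front is bounded by one polynomial in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Sort the words $yd$ by decreasing rank. Those in positions $2^\gamma,\dots,2^{\gamma+1}-1$ have rank at most $\rho(y)-\gamma$. Hence $\sum_d2^{\rho(yd)}\le(b+1)2^{\rho(y)}$. By induction, at most $(b+1)^r2^{\rho(\diamond)}$ columns have $O_j=1$. The claim follows from $\Delta\ge(b+1)^r2^{h_0}$.

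2. The conditions of a front depend on disjoint intervals of the order, and a cut splits at most one of these intervals. So it suffices to bound the number of subfunctions of one condition $[\rho(y)\ge h]$ at a cut inside its interval. Let $j$ be the column of the first right variable. Consider the proper prefixes $z$ of $j$ that extend or equal $y$. Call $zd$ {\it finished} if $d$ is smaller than the letter that follows $z$ in $j$. The subfunction is determined by the ranks of the finished words, and by one bit that tells whether a left variable already makes $O_j$ true.

Let $m(z)$ be the largest rank of a finished word that extends $z$, or $-\infty$ if there is none. Whatever the right variables are, $\rho(z)\ge m(z)$. So a finished word $zd$ of rank below $m(z)-b$ belongs to no set $M$ that attains the maximum for $\rho(z)$. Replace all such ranks by $-\infty$. By induction from the longest $z$ to the shortest, this changes none of the values $\rho(z)$.

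The values $m(z)$ form a monotone sequence of length at most $r$, for which there are at most $2^{\ell+r+1}$ possibilities. Given this sequence, each of the at most $\beta r$ finished words has at most $b+2$ possible ranks after the replacement. So there are at most $2^{\ell+r+2}(b+2)^{\beta r}$ subfunctions. This is polynomial in $n$, because $\ell,r=O(\log n)$.
\end{proof}

\subsection{Derived rules}

We call a clause {\it admissible} if, for some ordinary row $i$, it is a literal $\lnot P_{ij}$, or it is $C_i^J$ with $J\ne[n]$ and $P_{ij}\in Q$ for all $j\notin J$. In particular, every positive literal of a heavy row is admissible. The proof of the next lemma trades a negative literal for a positive clause on another row, in a way similar to the monotone calculus of Buss and Pitassi \cite{BP1997}.

\begin{lemma}\label{gadget}
The following functions have $Q$-derivations of polynomial size:
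\begin{enumerate}
\item $C_v\vee\lnot C_p$, where $v$ is a heavy row or $v=p'$;
\item $K\vee C_p\vee\lnot C_{p'}$, where $K$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
A resolution step on a variable of $Q$ is a join followed by a projection. So, whenever $i\ne v$ and $P_{vj}\in Q$, we obtain from two axioms the clause
\[ R(i,v,j)=\lnot P_{ij}\vee C_v^{-j}. \]

Let $v\ne p''$ be a heavy or auxiliary row. Let $D$ be a clause that contains a literal $P_{vt}$, no negative literal of row $v$, and no variable of row $p''$. We can {\it complete} $D$ to $D\vee C_v$ as follows. Resolve $D$ with $\lnot P_{vt}\vee\lnot P_{p''t}$ on $P_{vt}$. Resolve the result with $C_{p''}$ on $P_{p''t}$. Then, for each $j\ne t$, resolve with $R(p'',v,j)$ on $P_{p''j}$. As $n\ge3$, the clauses $C_v^{-j}$ with $j\ne t$ together contain all literals of $C_v$.

For 1, complete $R(p,v,j)$ to $\lnot P_{pj}\vee C_v$, and join these clauses over all $j$.

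For 2, we first derive $K\vee C_p$. If $K=\lnot P_{ij}$, complete $R(i,p,j)$. If $K=C_i^J$, resolve $C_i$ with $R(i,p,j)$ on $P_{ij}$ for every $j\notin J$, and complete the result. Next, for each $j$, resolve $K\vee C_p$ with $\lnot P_{pj}\vee\lnot P_{p'j}$ and complete the result to $K\vee C_p\vee\lnot P_{p'j}$. Join these clauses over all $j$.

There are $O(n^2)$ lines, and each is a Boolean combination of at most two clauses.
\end{proof}

Let $N$ be the function which says that the ordinary rows have at most one $1$ in each column and at most $n-3$ ones in total. For a function $A$ of the ordinary rows put
\[ \fl A=N\wedge(\lnot C_p\vee A). \]
The disjunct $\lnot C_p$ keeps this line satisfiable where $A$ is false. This is what allows us to weaken $A$ later without projecting any of its variables. Functions that agree wherever $N$ holds give the same line.

\begin{lemma}\label{rules}
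The line $N=\fl{\tr}$ has a $Q$-derivation of polynomial size. Each of the following rules can be carried out by a $Q$-derivation of size polynomial in $n$ and in the widths of $A$, $A'$ and $F$.
\begin{itemize}
\item (Conjoin) From $\fl A$ and $\fl{A'}$ derive $\fl{A\wedge A'}$.
\item (Weaken) From $\fl A$ derive $\fl{F\vee K}$, provided that $N\wedge A\models F\vee K$, the function $F$ is non-increasing in every variable of the light rows, and $K$ is admissible or $\fa$.
\item (Evict) From $\fl A$ derive $\fl{A|_{P_{ij}=0}\vee C_{i'}^{-j}}$, provided that $i\ne i'$ are ordinary rows, $P_{ij},P_{i'j}\in Q$, and $A$ does not depend on $P_{i'j}$.
\end{itemize}
\end{lemma}

\begin{proof}
To derive $N$, join all negative clauses column by column. Within a column, sort them by their larger row and then by their smaller row. These lines have bounded width. Join $C_p$, $C_{p'}$ and $C_{p''}$, and project the three auxiliary rows. By Lemma~\ref{width} the width stays bounded. The result says that the ordinary rows satisfy the negative clauses and leave at least three columns empty, so it is $N$.

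{\it Conjoin} is a single join.

{\it Weaken.} We first derive $\fl{A\vee K}$ from $\fl A$ for an admissible $K$ and an arbitrary $A$. Join $\fl A$ with $K\vee C_p\vee\lnot C_{p'}$, and project the variables of row $p$ one by one. When a proper subset $J$ of the columns remains, the line is
\[ N\wedge\bigl(A\vee(\lnot C_p^J\wedge(K\vee\lnot C_{p'}))\bigr). \]
At the end it is $N\wedge(\lnot C_{p'}\vee A\vee K)$. Join this with $C_{p'}\vee\lnot C_p$ and project row $p'$ in the same way. The result is $\fl{A\vee K}$. All these lines are Boolean combinations of $N$, $A$ and a bounded number of clauses. We call this {\it adding} $K$.

Next we derive $\fl{A\vee F'}$ for the function $F'$ of every node of the OBDD of $F$, from the terminals upwards. For the terminals these lines are $\fl A$ and $N$. Let a node test $x$, and let its children compute $F_0$ and $F_1$. If $x$ is in a heavy row, we use
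\[ A\vee F'=(A\vee F_0\vee x)\wedge(A\vee F_1\vee\lnot x). \]
If $x$ is in a light row, then $F_1\models F_0$, and we use
\[ A\vee F'=(A\vee F_0)\wedge(A\vee F_1\vee\lnot x). \]
In both cases we add at most two admissible literals and join once. At the root we have $\fl{A\vee F}$. Adding $K$, if it is not $\fa$, gives $\fl{A\vee F\vee K}=\fl{F\vee K}$.

{\it Evict.} Put $N_0=N|_{P_{i'j}=0}$. Since $N$ is non-increasing, projecting $P_{i'j}$ from $\fl A$ gives $N_0\wedge(\lnot C_p\vee A)$. Join this with $R(i,i',j)$, project $P_{ij}$, and join with $N$. As $N\models N_0|_{P_{ij}=0}$, the result is
\[ \bigl\langle\, A|_{P_{ij}=0}\ \vee\ \bigl(C_{i'}^{-j}\wedge(N_0\wedge A)|_{P_{ij}=1}\bigr)\bigr\rangle. \]
Now add the clause $C_{i'}^{-j}$, which is admissible.
\end{proof}

By Lemma~\ref{gadget}(1) and a join with $N$, we also have $\fl{C_v}$ for every heavy row $v$.

\subsection{The upper bound}

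We count as in the cutting planes proof of the pigeonhole principle \cite{CCT1987}. Weaken cannot produce a lower bound on the number of ones in the light rows already treated, so we keep an upper bound for the remaining rows. Put
\[ S_a^J=\sum_{a<i\le n-2}\ \sum_{j\in J}P_{ij}. \]
Then
\begin{equation}\label{count}
[S_{a-1}^J\le c]\wedge C_a^J\ \models\ [S_a^J\le c-1].
\end{equation}
Let $Z_m$ say that the heavy rows contain at least $m$ ones. The refutation derives $\fl{Z_m}$ for larger and larger $m$.

Every function to which we apply Lemma~\ref{rules} below is a Boolean combination of a bounded number of clauses, bounds on sums of variables, and fronts. By Lemmas~\ref{width} and~\ref{rank}, the cost of each application is bounded by one polynomial in $n$. So we only have to count the applications.

\begin{lemma}\label{adjacent}
Let the light row $i$ be adjacent to the column $j$. Then $\fl{Z_{m+1}\vee\lnot O_j\vee C_i^\Lambda}$ can be derived from $\fl{Z_m}$ in polynomial size.
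\end{lemma}

\begin{proof}
Write $D_J=Z_{m+1}\vee\lnot O_j\vee C_i^J$. For a heavy row $v$, Evict gives $\fl{Z_m|_{P_{vj}=0}\vee C_i^{-j}}$. We weaken this to $\fl{Z_{m+1}\vee\lnot P_{vj}\vee C_i^{-j}}$. Conjoining over all heavy $v$ gives $\fl{D_J}$ for $J=[n]\setminus\{j\}$.

We now remove the heavy columns from $J$ one at a time. The clause $C_i^J$ stays admissible throughout. Let $j'\in J$ be heavy and put $J'=J\setminus\{j'\}$. For every ordinary row $a$ we can derive a line $\fl{A_a}$ with $A_a\models D_{J'}\vee C_a$:
\begin{itemize}
\item for $a=i$, take $A_a=D_J$;
\item for heavy $a$, take $A_a=C_a$;
\item for light $a\ne i$, apply Evict to $\fl{D_J}$ with the variables $P_{ij'}$ and $P_{aj'}$, which gives $A_a=D_{J'}\vee C_a^{-j'}$.
\end{itemize}
Consider the lines
\[ \fl{D_{J'}\vee[S_a^{[n]}\le n-3-a]},\qquad a=0,\dots,n-2. \]
The first of them is $N$. By \eqref{count}, each of the others follows from its predecessor by conjoining $\fl{A_a}$ and weakening. The last one is $\fl{D_{J'}}$.

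After $O(n^2)$ applications of the rules we reach $J=\Lambda\setminus\{j\}$. We then weaken to $\fl{D_\Lambda}$.
\end{proof}

\begin{lemma}\label{phase}
If $m\ge\Delta$, then $\fl{Z_{m+1}}$ can be derived from $\fl{Z_m}$ in polynomial size.
\end{lemma}

\begin{proof}
First derive the lines of Lemma~\ref{adjacent} for all adjacent pairs. For a front $\Gamma$ write
\[ L(\Gamma,a,c)=\fl{Z_{m+1}\vee\lnot\Gamma\vee[S_a^\Lambda\le c]}. \]
One use of Weaken allows us to strengthen $\Gamma$ and to increase $a$ and $c$.

A {\it state of height} $q$, where $0\le q\le r$, is a triple $(u,y,h)$ of the form
\[ u=s_1\dots s_{r-q},\qquad y=d_1\dots d_{r-q},\qquad h=h_0-\gamma_1-\dots-\gamma_{r-q}, \]
where $d_\nu\in G_{\gamma_\nu}(s_\nu)$ for all $\nu$, $h\ge0$, and $u$ is a prefix of some light row. Put
\[ \loss(q,h,\lambda)=2^h\,3^q\binom{\lambda+q}{q}. \]

{\it Claim.} Let $(u,y,h)$ be a state of height $q$, let $\lambda=\ell-|u|$, and let $a+1,\dots,a+x$ be the light rows with prefix $u$. Let $\Gamma$ be a front that contains the condition $[\rho(y)\ge h]$. Then, for every integer $c$, the line
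\[ L\bigl(\Gamma,\ a+x,\ c-x+\loss(q,h,\lambda)\bigr) \]
can be derived from $L(\Gamma,a,c)$ by at most $3x\,2^{(\beta+1)q}$ applications of the rules.

We use induction on $q$. Let $q=0$. If $h>0$ or $y$ is not a column, then $\Gamma$ is false and both lines are $N$. Otherwise $\Gamma\models O_y$, and all rows $a+1,\dots,a+x$ are adjacent to $y$. For each of these rows in turn, conjoin its line from Lemma~\ref{adjacent} and weaken according to \eqref{count}. This gives $L(\Gamma,a+x,c-x)$, and one more weakening finishes this case.

Let $q>0$. For each set $M$ of size $2^\gamma$ that occurs in \eqref{split}, let $\Gamma_M$ be the front obtained from $\Gamma$ by replacing $[\rho(y)\ge h]$ with the conditions $[\rho(yd)\ge h-\gamma]$, $d\in M$. Then $\Gamma$ is the disjunction of the at most $2^\beta$ fronts $\Gamma_M$. So it suffices to derive the required line with each $\Gamma_M$ in place of $\Gamma$, and to conjoin the results.

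Fix $M$ and weaken $L(\Gamma,a,c)$ to $L(\Gamma_M,a,c)$. Call a binary word $s$ {\it good} if $G_\gamma(s)$ meets $M$, and {\it minimal} if it is good and none of its proper prefixes is good. A nonempty minimal word extends a word that is not good by one letter. Hence, by Lemma~\ref{small}, there are at most $2^{\gamma+1}$ minimal words of each length. For a minimal $s$, the light rows with prefix $us$ form an interval, which we call a {\it block} if it is nonempty. The blocks are disjoint. If a row $us$ with $|s|=\lambda$ lies in no block, then $s$ is not good, so there are fewer than $2^\gamma$ such rows.

We go through the rows $a+1,\dots,a+x$ in order. A row in no block is skipped by one weakening, which leaves the bound on the sum unchanged. For the block of $s$, choose $d\in G_\gamma(s)\cap M$, and apply the induction hypothesis to the state $(us,yd,h-\gamma)$ and the front $\Gamma_M$. We arrive at $L(\Gamma_M,a+x,c')$, where
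\begin{align*}
c'-(c-x)&\le2^\gamma+\sum_{t=0}^{\lambda}2^{\gamma+1}\,\loss(q-1,h-\gamma,\lambda-t)\\
&=2^\gamma+2\cdot2^h\,3^{q-1}\binom{\lambda+q}q\ \le\ \loss(q,h,\lambda).
\end{align*}
The last inequality uses $\gamma\le h$. A final weakening gives the required bound. Each $M$ costs at most $3x\,2^{(\beta+1)(q-1)}+3$ applications, including the conjunction with the results for the other sets. Summing over $M$ proves the claim.

Apply the claim to the state $(\diamond,\diamond,h_0)$ of height $r$, with $\Gamma=[\rho(\diamond)\ge h_0]$, $a=0$, $x=n_0$ and $c=|\Lambda|$. The initial line $L(\Gamma,0,|\Lambda|)$ is $N$. The number of applications is polynomial, because $r=O(\log n)$. We have $\loss(r,h_0,\ell)\le2^{h_0}(9(b+1))^r\le\Delta$, so the final bound on the sum is at most
\[ |\Lambda|-n_0+\Delta=(n-2\Delta-3)-(n-2-\Delta)+\Delta=-1. \]
Thus the derived line is $\fl{Z_{m+1}\vee\lnot\Gamma}$.

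If $N\wedge Z_m$ holds, then $O_j=1$ for at least $m\ge\Delta$ columns. So $N\wedge Z_m\models\Gamma$ by Lemma~\ref{rank}. Conjoining $\fl{Z_m}$ and weakening gives $\fl{Z_{m+1}}$.
\end{proof}

\begin{theorem}\label{upper}
For every $\varepsilon>0$ there is a constant $c$ such that the following holds for all sufficiently large $n$. There is a set $Q$ of at most $c\,n^{3/2+\varepsilon}$ variables such that $\php_n$ has a $Q$-refutation of size at most $n^c$ in which all OBDDs have the same order.
\end{theorem}

\begin{proof}
Take the set $Q$ of Lemma~\ref{sizeQ}. Start from $N$ and conjoin the lines $\fl{C_v}$ of the heavy rows one at a time. After the $t$-th of them, weaken to the statement that the first $t$ heavy rows contain at least $t$ ones. This gives $\fl{Z_\Delta}$. Fewer than $n$ applications of Lemma~\ref{phase} give $\fl{Z_{n-2}}$. Since $N$ allows at most $n-3$ ones, this line is $N\wedge\lnot C_p$. Its join with the axiom $C_p$ is $\fa$.
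\end{proof}

\section{Conclusions}\label{concl}

We have located the point at which projection makes the pigeonhole formula easy for dag-like OBDD refutations. If $n^\alpha$ distinct variables may be projected, for a fixed $\alpha$, then the minimal size is $2^{\Omega(n^{2-\alpha})}$ for $1\le\alpha<3/2$ and polynomial for $\alpha>3/2$. Both statements hold with and without reordering. In particular, a vanishing fraction of the variables is enough, in contrast with the Tseitin formulas of \cite{BIKRS2021}.

We do not know whether $n^{3/2}(\log n)^{O(1)}$ projected variables suffice for polynomial size, or whether the exponent $n^2/k$ is of the right order below the threshold. It also remains open how many variables are needed if each of them may be projected only once.

\end{document}
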